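# THE AFFINE LIMIT OF EXEMPLAR-FREE DRIFT COMPENSATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exemplar-free class-incremental learning stores summaries of old classes and updates them as features drift. Means and covariances follow affine drift exactly without determining any individual training feature. We ask whether some other memory offers both properties for a richer family of drifts, and show that none does. Add any one smooth, nondegenerate, non-affine map to the affine maps of $\mathbb R^d$, $d\ge3$. Suppose a memory of $n$ features tracks the class mean through every resulting drift sequence, to within $\eta$ times the class spread. Then a single guess made from the memory equals a training feature with probability at least $e^{-n\beta-O(\log n)}$, where

$$\beta=\log\big(1+\eta^2(1+\eta^2)^{-1-1/\eta^2}\big),$$

which is about $\eta^2/e$ for small $\eta$. The memory may be randomized and of any size, and the exponent is optimal for every $\eta>0$. We also determine how many training features a memory must retain for a given mean-square error. A random exemplar buffer attains this bound exactly.

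## 1 INTRODUCTION

An exemplar-free learner must recognize old classes after their training data are gone. Since its feature extractor keeps changing, whatever it stores must be carried into each new feature space. Anonymous (2027) show that one shared affine map does this about as well as trained nonlinear adapters. Part of their motivation is that stored means and covariances can be updated exactly under an affine map, whereas a nonlinear map may need more information about the class.

We ask what that additional information is. One might hope to follow nonlinear drift with higher moments, a random sketch, or a generative model, and still remain exemplar-free. Memory size cannot settle this question, because a small memory may contain an exemplar and a large one may contain none. We therefore measure a memory by its *exposure*: the best probability of naming a training feature after reading it.

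Under this measure, affine maps mark the exact limit. A single non-affine map, alternated with affine changes of coordinates, can give nearly independent random labels to distinct features. A memory that tracks the class mean must predict the average of those labels. We show that it can do so only by locating individual features.

Our contributions are as follows:

- We prove a dichotomy. Affine drift admits an exact memory with zero exposure. One non-affine map forces an explicit positive exposure, even for approximate tracking.
- We determine the optimal trade-off between accuracy and exposure, up to a factor polynomial in $n$ and $d$.
- We prove that random exemplar buffers retain the fewest training features for their mean-square error. We also obtain an exposure bound for a single drift arbitrarily close to the identity.

## 2 Related Work

**Compensation for feature drift.** AdaGauss transports Gaussian class memories through a learned adapter (Rypeść et al., 2024). Anonymous (2027) replace this adapter by a shared affine fit and bound its moment errors. Huang et al. (2026) note that two moments do not generally determine the moments after a nonlinear map, but do not claim this for every nonlinear map. These statements concern one particular memory. Ours cover every memory and allow error.

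**Memory lower bounds.** Knoblauch et al. (2020) and Chen et al. (2022) show that continual learning can require large memory. Closest in form is Jenkinson Alvarez (2026), who proves that a smooth convex residual loss admits an exact continuous state of fixed size only when it is polynomial. Our dichotomy assumes neither exactness, continuity, nor bounded size.

**Reconstruction and memorization.** Exposure is an instance of the reconstruction probability of Balle et al. (2022). Dinur and Nissim (2003) reconstruct private bits of known individuals from averages with error $o(n^{-1/2})$. Tracing attacks tolerate larger errors and identify a member among known candidates (Bun et al., 2014). Brown et al. (2021) and Attias et al. (2024) construct learning problems that force memorization. Our reader has no candidate list, recovers an entire real vector, and works for every data distribution with distinct features and every error level. To our knowledge, the dichotomy and its exponent are new.

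**Sampling and self-normalized sums.** Random sampling with the sample mean is minimax among sampling designs (Bickel and Lehmann, 1981). Theorem 3 extends this optimality to memories computed from the whole dataset. Shao (1997) gives self-normalized large deviations for a fixed distribution. Theorem 2 uses a bound that is uniform over distributions after a suitable centering. Other borrowed techniques are credited where they appear.

## 3 Method

We first define drift histories and exposure. We then prove the dichotomy, determine its exponent, and count the features that must be retained.

### 3.1 Learning Setup and Class Memory

Let $d,n\ge3$, and let $X=(x_1,\dots,x_n)$ be the training features of one class, scaled into the closed unit ball $B\subset\mathbb R^d$. Fix a $C^3$ map $\sigma:\mathbb R^d\to\mathbb R^d$ whose Jacobian is invertible somewhere. A *history of length $T$* is a composition

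$$\varphi=A_T\circ\sigma\circ A_{T-1}\circ\cdots\circ\sigma\circ A_0,\tag{1}$$

where the $A_j$ are invertible affine maps. Any adapter architecture that begins and ends with a linear layer absorbs these affine maps. For example, if $\sigma$ is a two-layer GELU network, a history is a chain of networks of the same shape.

The class mean and spread after the drift are

$$\mu_\varphi=\frac1n\sum_i\varphi(x_i),\qquad s_\varphi^2=\frac1n\sum_i\|\varphi(x_i)-\mu_\varphi\|^2 .$$

A *memory* is a randomized function $M$ of $X$ with values in a standard Borel space, together with an estimate $\widehat\mu(M,\varphi)$ for each history. Any randomness used later is included in $M$. This covers recursive updates and grants them exact knowledge of the drift. The memory is *$(\eta,\delta)$-accurate* if, for every fixed $X\in B^n$ and every fixed history,

$$\Pr\big(\|\widehat\mu(M,\varphi)-\mu_\varphi\|>\eta s_\varphi\big)\le\delta.\tag{2}$$

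Dividing by the spread follows the diagnostic of Anonymous (2027).

Now draw $X$ from a prior. A *reader* knows the prior and the scheme, sees $M$, and outputs one possibly random point $z$. The *exposure* and its version at resolution $r$ are

$$p=\sup_{\text{readers}}\Pr(z\in X),\qquad p_r=\sup_{\text{readers}}\Pr(\operatorname{dist}(z,X)<r).$$

If the prior has a density, an exact guess made without the memory succeeds with probability zero.

### 3.2 Affine Drift and Exemplar-Free Memory

Put $a=\eta^2/(1+\eta^2)$ and define

$$w_n(a)=\sup_{0<q<1}\frac{b_0b_1}{b_0+b_1},\qquad b_0=(1-q)^n,\quad b_1=\Pr(\mathrm{Bin}(n,q)>an).\tag{3}$$

This number is positive for every finite $\eta$.

**Theorem 1 (Affine dichotomy).** *Let $\delta<1/2$.*

1. *If $\sigma$ is affine, the class mean and covariance can be updated exactly. They have zero exposure under every prior with a density.*
2. *If $\sigma$ is not affine, then under every prior with almost surely distinct features, every $(\eta,\delta)$-accurate memory satisfies*
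$$p\ge4(1-2\delta)^2\,w_n(a).\tag{4}$$
3. *Let $\sigma$ be non-affine and $r,\gamma\in(0,1/2]$. Suppose the features are almost surely at pairwise distance at least $r$. If Equation 2 holds for histories of length at most $Cn\log(nd/(r\gamma))$, where $C$ is an absolute constant, then*
$$p_r\ge4(1-2\delta)^2\,w_n(a+\gamma)-\gamma.$$

*Proof sketch.* A rescaled copy of any non-affine $\sigma$ approximates a squaring operation. Histories can therefore evaluate a random polynomial and use it to label features by 0 or 1. An accurate memory distinguishes "all labels are 0" from "more than $an$ labels are 1." A second-moment calculation then shows that two independent posterior draws of $X$ must often share a feature. The reader outputs a random element of one such draw. Appendices A and B give the full proof. □

**Implication for class memory.** A memory with zero exposure guarantees no finite relative error once a non-affine map is allowed. Recoverability of previous features does not change this. The map $\sigma$ may be a diffeomorphism arbitrarily close to the identity, in which case every history has an exact decoder.

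On a finite feature set, such as the floating-point vectors in $B$, the reader does not need a prior. Equation 4 holds for every prior on the finitely many datasets of distinct points. By the minimax theorem, one reader comes arbitrarily close to that bound on all of them.

### 3.3 The Optimal Exposure Exponent

Define

$$\beta(a)=\log\big(1+a(1-a)^{(1-a)/a}\big).\tag{5}$$

This is the capacity of the Z-channel that sends 0 to 0 and sends 1 to 1 with probability $a$.

**Theorem 2 (Sharp accuracy–exposure trade-off).** *Let $\sigma$ be non-affine, $\eta>0$, and $0<\delta<1/2$. Draw the features independently from any nonatomic law $\nu$ on $B$. The infimum $p^\star$ of the exposure over all $(\eta,\delta)$-accurate memories satisfies*

$$\frac{c_\eta(1-2\delta)^2}{n}\,e^{-n\beta(a)}\;\le\;p^\star\;\le\;\frac{C_\eta\,d\,n^2}{\delta}\,e^{-n\beta(a)},\tag{6}$$

*where $c_\eta,C_\eta>0$ depend only on $\eta$.*

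*Proof sketch.* The lower bound follows by choosing $q$ in Equation 3. For the upper bound, the memory hides $X$ among exponentially many decoy datasets drawn from $\nu$. For each history there is one vector that, with high probability, is an accurate mean for every decoy. Either it is also accurate for $X$, or $X$ stands out and its mean can be computed exactly. Appendix C constructs this vector and completes the proof. □

**Implication for privacy.** Without any memory, an exact feature cannot be guessed at all. With an accurate memory, it has at most about $n\eta^2/e+O(\log n)$ nats of protection for small $\eta$, whatever its dimension or precision.

### 3.4 Retained Features and Mild Drift

The *candidate set* $\mathcal A(M)=\{z:\Pr(z\in X\mid M)>0\}$ is countable and is determined by the memory and the prior. Let $K=|X\cap\mathcal A(M)|$ be the number of *retained* features. A feature counts as retained even when it is hidden among decoys.

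**Theorem 3 (Optimality of random exemplars).** *Let $\sigma$ be non-affine, and suppose $\mathbb E\|\widehat\mu-\mu_\varphi\|^2\le\eta^2s_\varphi^2$ for every fixed dataset and history. Under every prior with almost surely distinct features,*

$$\mathbb E\frac1K\le\frac{1+(n-1)\eta^2}{n},\qquad\text{and hence}\qquad \mathbb EK\ge\frac{n}{1+(n-1)\eta^2}.\tag{7}$$

*For independent nonatomic features, a uniformly sampled buffer of $k$ exemplars attains equality, with $\eta^2=(n-k)/(k(n-1))$.*

*Proof sketch.* Under a random history, the new values of unretained features behave like fresh random variables, even to an estimator that knows the history. Reweighting these values to a Gaussian law leaves a finite-population sampling problem with $K$ observations. Appendix D gives the full proof. □

Thus no extra statistics can lower the worst-case error of a buffer unless they retain more features.

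The histories used so far can distort distances severely. For well-separated features, one mild drift suffices.

**Theorem 4 (One near-identity drift).** *Let $Z\subset B$ have pairwise distances at least $\Delta>0$, and let $X$ consist of $n$ distinct points of $Z$, under any prior. Fix $\varepsilon,t\in(0,1)$ and $\delta<1/4$. Suppose that for every such $X$ and every $\varphi=\mathrm{id}+u$ with $\operatorname{Lip}(u)\le\varepsilon$, the mean estimate has error at most $t\varepsilon\Delta/2$ with probability at least $1-\delta$. Then*

$$p\ge2(1-4\delta)^2\Pr(\bar y>t),\tag{8}$$

*where $\bar y$ is the average of $n$ independent uniform signs.*

Appendix E gives the proof. The unit ball contains a set $Z$ with $\Delta=1/2$ and at least $2^d$ points. Under the uniform prior, a blind guess succeeds with probability at most $n2^{-d}$. Applying $\varphi$ to the stored mean guarantees error $\varepsilon$. Guaranteeing error $\varepsilon/(4\sqrt n)$ forces an exposure bounded below independently of $n$ and $d$.

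## 4 Evaluation of the Bounds

We report no training experiments. Table 1 evaluates the bounds at $n=500$, the size of a CIFAR-100 training class. For scale, Anonymous (2027) measure an average relative mean error of 8.1% per update on their observed drifts. The table shows the cost of *guaranteeing* similar accuracy over all histories.

Table 1: Lower bounds for $n=500$. Exposure uses Equation 4 with $\delta=0.05$ and the listed $q$. Retained features use the mean-square criterion of Theorem 3.

| Relative error $\eta$ | $q$ | Exposure $p$ | Retained features $\mathbb EK$ |
|---|---|---|---|
| 0.05 | 0.0023 | 0.51 | 222 |
| 0.08 | 0.0038 | 0.22 | 119 |
| 0.12 | 0.0070 | 0.045 | 61 |

## 5 Conclusion

Among the drift families in Equation 1, only the affine one admits a memory that guarantees accuracy and exposes no training feature. For every other family, the least exposure is governed by the capacity of a Z-channel, and random exemplars retain the fewest features for their mean-square error. The additional information that nonlinear compensation needs in the worst case is the exemplars themselves.

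**Limitations.** Our bounds concern worst-case guarantees for the empirical class mean, and we do not claim that ordinary training produces the histories in the proofs. The reader may be computationally expensive, and it recovers features rather than images. The decoy memory is exponentially large and depends on $\nu$. We do not treat $d\le2$ or nonsmooth $\sigma$, and we do not know the shortest history length that suffices in Theorem 1.

## REFERENCES

Anonymous. Shared affine compensation for exemplar-free class-incremental learning. Under review at ICLR, 2027.

I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. In *ICML*, 2024.

B. Balle, G. Cherubin, and J. Hayes. Reconstructing training data with informed adversaries. In *IEEE Symposium on Security and Privacy*, 2022.

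P. J. Bickel and E. L. Lehmann. A minimax property of the sample mean in finite populations. *Annals of Statistics*, 9, 1981.

G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? In *STOC*, 2021.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. In *FOCS*, 2022.

I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12, 1984.

I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

Q. Huang et al. MODO: Moment-optimized distribution learning for pre-trained model-based class-incremental learning. arXiv:2612.38620, 2026.

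R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. In *STOC*, 1989.

R. Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.

A. Juels and R. Rivest. Honeywords: Making password-cracking detectable. In *ACM CCS*, 2013.

P. Kidger and T. Lyons. Universal approximation with deep narrow networks. In *COLT*, 2020.

J. Knoblauch, H. Husain, and T. Diethe. Optimal continual learning has perfect memory and is NP-hard. In *ICML*, 2020.

T. Nishiyama and I. Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *Entropy*, 22, 2020.

G. Rypeść, S. Cygert, T. Trzciński, and B. Twardowski. Task-recency bias strikes back: Adapting covariances in exemplar-free class incremental learning. In *NeurIPS*, 2024.

Q.-M. Shao. Self-normalized large deviations. *Annals of Probability*, 25, 1997.

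M. Wegman and L. Carter. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 22, 1981.

## A Expressivity of One Non-Affine Map

Taylor rescaling and register programs are standard for narrow networks (Kidger and Lyons, 2020). We apply them to an arbitrary vector-valued map. The first half of the next proof is a form of the classical fact that line-preserving maps are projective.

**Lemma 1 (Squaring).** *If $\sigma$ is not affine, the shear $x\mapsto x+\langle x,e_1\rangle^2e_2$ is a locally uniform limit of histories of length one.*

*Proof.* Let $U=\{\det D\sigma\ne0\}$, and write $\sigma_v,\sigma_{vw}$ for directional derivatives. We first show that $\sigma_{vv}$ is not parallel to $\sigma_v$ for some $v$ at some point of $U$.

Suppose otherwise. At each point of $U$, the quadratic map $Q(v)=(D\sigma)^{-1}\sigma_{vv}$ satisfies $v_iQ_j=v_jQ_i$. Hence $Q(v)=2\omega(v)v$ for a linear form $\omega$, which is $C^1$ in the base point. Polarization gives

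$$\sigma_{vw}=\omega(v)\sigma_w+\omega(w)\sigma_v.$$

For independent $v,w$, compare the coefficients of $\sigma_w$ in $\partial_w\sigma_{vv}=\partial_v\sigma_{vw}$. This gives the first identity below, and Jacobi's formula gives the second:

$$\partial_v\,\omega(v)=\omega(v)^2,\qquad \partial_v\log|\det D\sigma|=(d+1)\,\omega(v).$$

If $\omega\ne0$ at $z\in U$, choose $v$ with $\omega(v)=1$ there. While the ray $z+tv$ stays in $U$, the determinant equals $(1-t)^{-d-1}\det D\sigma(z)$. The ray therefore stays in $U$ for $0\le t<1$, and the determinant diverges as $t\to1$. This contradicts continuity, so $\omega=0$. Then $D\sigma$ is constant on each component of $U$, which makes that component closed as well as open. Thus $\sigma$ is affine on $\mathbb R^d$, a contradiction.

After affine changes of coordinates, we may therefore assume $\sigma(x)=x+Q(x)+O(\|x\|^3)$, with $Q$ quadratic and $Q(e_1)=e_2$. For $S=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^2)$,

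$$S^{-1}\sigma(Sx)=x+\langle x,e_1\rangle^2e_2+O(\epsilon)$$

uniformly on compact sets. □

**Lemma 2 (Polynomial programs).** *Let $\sigma$ be non-affine, let $g_1,\dots,g_m$ be univariate polynomials, and let $u\in\mathbb R^d$. The map $x\mapsto(g_m\circ\cdots\circ g_1)(\langle u,x\rangle)e_1$ is a locally uniform limit of histories of length at most $2\sum_j\deg g_j$.*

*Proof.* Such limits compose, with lengths adding. Every affine map, including a singular one, is a limit of length zero. Start with coordinates $(t,y,0,\dots,0)$. Two affine conjugates of the shear add $(t+y)^2/4$ and $-(t-y)^2/4$ to the third coordinate. An affine map then produces $(t,ty+c,0,\dots,0)$. Horner's rule evaluates each $g_j$ in $\deg g_j$ such steps. □

When a history below depends on random parameters, we choose the first adequate approximant from a countable set of histories that is dense, uniformly on $B$, at each length. This makes the choice measurable.

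**Random phases.** We use a real analogue of polynomial hashing (Wegman and Carter, 1981). Let $G=(u,c)$, with $u$ uniform on the unit sphere and, independently, $c\sim N(0,R^2I_{2n})$. Define

$$g(t)=\sum_{k=0}^{2n-1}c_kt^k,\qquad\theta(x)=g(\langle u,x\rangle)\bmod1.$$

**Lemma 3 (Fresh phases).** *Let $z_1,\dots,z_m\in B$ with $m\le2n$, and let $r,\xi\in(0,1)$. Suppose each $z_i$ with $i\in J$ is at distance at least $r$ from every $z_j$ with $j\ne i$. Set $\rho=\xi r/(4n^2\sqrt d)$ and assume $R\ge(4n/\xi)(2/\rho)^{2n}$. Replacing the phases $\theta(z_i)$, $i\in J$, by fresh independent uniform phases changes the joint law of all $m$ phases by at most $\xi$ in total variation.*

*Proof.* Put $t_i=\langle u,z_i\rangle$. A coordinate of $u$ has density at most $\sqrt d/2$. By a union bound over at most $2n^2$ pairs, with probability at least $1-\xi/2$ we have $|t_i-t_j|\ge\rho$ for all $i\in J$ and $j\ne i$. Fix such a $u$.

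For $i\in J$, the polynomial $\prod_{j\ne i}(t-t_j)$ has coefficient norm at most $2^{m-1}$, and its absolute value at $t_i$ is at least $\rho^{m-1}$. Condition on the component of $c$ orthogonal to its coefficient vector. All the other values $g(t_j)$ are then fixed, while $g(t_i)$ is Gaussian with standard deviation $s\ge R(\rho/2)^{2n}\ge4n/\xi$. Its density $f$ satisfies

$$\Big|\sum_{k\in\mathbb Z}f(\theta+k)-1\Big|\le\int|f'|\le1/s.$$

Each of the at most $2n$ replacements therefore costs at most $\xi/(4n)$. □

Fix $q\in(0,1)$. The *label* $\ell(\theta)=\mathbf 1[\cos2\pi\theta>\cos\pi q]$ of a uniform phase is Bernoulli($q$).

**Lemma 4 (Computing labels).** *Let $\sigma$ be non-affine, $\kappa,\tau\in(0,1/2]$, and $\|c\|_1\le W$ with $W\ge2$. Some history $\varphi_G$ of length $O(n+\log(W/(\kappa\tau)))$ satisfies $\|\varphi_G(x)-\ell(\theta(x))e_1\|\le\tau$ for every $x\in B$ with $|\cos2\pi\theta(x)-\cos\pi q|\ge\kappa$.*

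*Proof.* Let $v=2\pi g(\langle u,x\rangle)$. Start from $1-v^2/(2\cdot4^m)$, with $m$ large enough that this lies in $[-1,1]$. It is within $v^4/(24\cdot16^m)$ of $\cos(v/2^m)$. The map $y\mapsto2y^2-1$ preserves $[-1,1]$ and is 4-Lipschitz there. Applying it $m$ times gives a value $y$ within $v^4/(24\cdot4^m)$ of $\cos v$. This error is at most $\kappa/2$ for some $m=O(\log(W/\kappa))$.

Now $s=(y-\cos\pi q)/2$ has the sign that determines the label, and $\kappa/4\le|s|\le1$. The map $s\mapsto(3s-s^3)/2$ preserves signs and $[-1,1]$. It multiplies $|s|$ by at least $11/8$ when $|s|\le1/2$, and it multiplies $1-|s|$ by at most $3/4$ otherwise. After $O(\log(1/(\kappa\tau)))$ iterations, $(1+s)/2$ is within $\tau/2$ of the label. Apply Lemma 2 with tolerance $\tau/2$. □

## B Proof of Theorem 1

**Affine drift.** The map $x\mapsto Ax+b$ sends $(\mu,\Sigma)$ to $(A\mu+b,A\Sigma A^\top)$. For exposure, view $X$ as an $n\times d$ matrix. The group of orthogonal $n\times n$ matrices fixing the all-ones vector preserves both Lebesgue measure and $(\mu,\Sigma)$.

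Suppose the rows of $X$ are not all equal, and let $O$ be Haar-distributed on this group. Since $n\ge3$, each row of $OX$ has a nonatomic law. Once its randomness is fixed, a reader is constant on each orbit, so it succeeds on a Haar-null part of that orbit. By Fubini's theorem its success set is Lebesgue-null. This proves part 1.

**A test statistic.** Let $\sigma$ be non-affine. Fix $q\in(0,1)$ and $r,\gamma,\xi\in(0,1/2]$. We may assume $a+\gamma<1$, since otherwise $w_n(a+\gamma)=0$. Set

$$\zeta=\xi+\Pr(\text{two features of }X\text{ are at distance less than }r).$$

All implied constants below are absolute. Draw $G$ independently of $(X,M)$, with the least $R$ allowed by Lemma 3, and put $\Theta=(\theta(x_i))_i$.

Let $E_0$ be the set of phase vectors whose labels are all 0. Let $E_1$ be the set with more than $(a+\gamma)n$ labels equal to 1. Denote their uniform measures by $b_0,b_1$, and define

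$$w=\frac{b_0b_1}{b_0+b_1},\qquad H=\frac{b_1\mathbf 1_{E_0}-b_0\mathbf 1_{E_1}}{b_0+b_1}.$$

The function $H$ is symmetric and bounded by 1. Under uniform phases, $\mathbb EH=0$, $\mathbb E|H|=2w$, and $\mathbb EH^2=w$.

**Accuracy gives correlation.** Apply Lemma 4 with $W=2nR/\xi$, $\kappa=(\xi/n)^2$, and $\tau=\gamma/6$. By Markov's inequality, $\|c\|_1>W$ has probability at most $\xi$, and in that case we take $\varphi_G=\mathrm{id}$. A uniform phase has $|\cos2\pi\theta-\cos\pi q|<\kappa$ with probability at most $\sqrt\kappa$. By Lemma 3, outside an event of probability $O(\zeta)$ determined by $(X,G)$, every $\varphi_G(x_i)$ is therefore within $\tau$ of $\ell(\theta(x_i))e_1$.

Outside this event, let $f$ be the fraction of labels equal to 1. The mean is within $\tau$ of $fe_1$, and the spread is within $\tau$ of $\sqrt{f(1-f)}$. On $E_0$, an accurate estimate has norm at most $(1+\eta)\tau$. On $E_1$, its norm is at least $f-\eta\sqrt{f(1-f)}-(1+\eta)\tau$. This exceeds $(1+\eta)\tau$, because

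$$\frac{f-\eta\sqrt{f(1-f)}}{1+\eta}=\frac{\sqrt f\,(f-a)}{(\sqrt a+\sqrt{1-a})\big(\sqrt{f(1-a)}+\sqrt{a(1-f)}\big)}\ge\frac{f-a}{2\sqrt2}>2\tau.$$

Set $S=1$ if $\|\widehat\mu(M,\varphi_G)\|\le(1+\eta)\tau$, and $S=-1$ otherwise. Applying Equation 2 conditionally on $(X,G)$, and then Lemma 3, gives

$$\mathbb E[H(\Theta)S]\ge2(1-2\delta)w-O(\zeta).\tag{9}$$

**Correlation gives overlap.** This step adapts the collision argument of the leftover hash lemma (Impagliazzo et al., 1989). Let $X'$ be a conditionally independent copy of $X$ given $M$, independent of $G$, and let $\Theta'$ be its phases. Since $S$ is a function of $(M,G)$,

$$\big(\mathbb E[H(\Theta)S]\big)^2\le\mathbb E\big[\mathbb E[H(\Theta)\mid M,G]^2\big]=\mathbb E[H(\Theta)H(\Theta')].\tag{10}$$

For an index set $I$, let $H_I$ be the average of $H$ over the coordinates outside $I$. Every symmetric, centered, square-integrable function of $n$ i.i.d. variables satisfies (Hoeffding, 1948)

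$$\mathbb EH_I^2\le\frac{|I|}n\,\mathbb EH^2.\tag{11}$$

Indeed, $H_I$ keeps a fraction $\binom{|I|}k/\binom nk\le|I|/n$ of the orthogonal components of each order $k\ge1$.

Fix $X$ and $X'$, each with pairwise distances at least $r$. Let $I=\{i:\operatorname{dist}(x_i,X')<r\}$, and define $I'$ symmetrically. Lemma 3 applies to all $2n$ points, with $J$ consisting of the points outside $I$ and $I'$. Applying it again to $X$ and to $X'$ separately, we obtain

$$\begin{aligned}\mathbb E_G[H(\Theta)H(\Theta')]&\le\mathbb E_G[H_I(\Theta)H_{I'}(\Theta')]+O(\xi)\\&\le\tfrac12\mathbb E_G\big[H_I(\Theta)^2+H_{I'}(\Theta')^2\big]+O(\xi)\\&\le\frac{|I|+|I'|}{2n}\,w+O(\xi).\end{aligned}$$

The reader that outputs a uniformly random element of $X'$ succeeds at resolution $r$ with probability $\bar p_r=\mathbb E|I'|/n=\mathbb E|I|/n$. The right side of Equation 10 is thus at most $w\bar p_r+O(\zeta)$. Together with Equation 9, this yields

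$$\bar p_r\ge4(1-2\delta)^2w-O(\zeta/w).\tag{12}$$

**Exact recovery.** For part 2, choose $\gamma$ so small that no integer lies in $(an,(a+\gamma)n]$. Let $\xi\to0$ and $r\to0$. Then $\zeta\to0$, and $\bar p_r$ decreases to the probability that the same reader names a feature exactly. Take the supremum over $q$.

**Finite histories.** In part 3 we have $\zeta=\xi$. If $w\le\gamma/4$, the bound $p_r\ge4(1-2\delta)^2w-\gamma$ is trivial. Otherwise it follows from Equation 12 with $\xi$ a small constant times $\gamma^2$. With these choices, the histories from Lemma 4 have length $O(n\log(nd/(r\gamma)))$, uniformly in $q$. Take the supremum over $q$. □

## C Proof of Theorem 2

Write $F(t)=t\log t+(1-t)\log(1-t)$ and $L=F'$. Then $\beta(a)=\log(1+e^{F(a)/a})$. Since $F$ is strictly convex and $F(0)=0$, the function $\beta$ is strictly increasing on $(0,1]$. It is smooth on $(0,1)$.

**Lower bound.** Let $f=(\lfloor an\rfloor+1)/n$, and choose $q$ with $L(q)=F(f)/f$. Then

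$$-\log(1-q)=\mathrm{KL}(\mathrm{Ber}(f)\,\|\,\mathrm{Ber}(q))=\beta(f).$$

Hence $b_0=e^{-n\beta(f)}$, and the standard binomial estimate gives $b_1\ge e^{-n\beta(f)}/(n+1)$. It follows that $w_n(a)\ge e^{-n\beta(f)}/(n+2)$. Since $n\beta(f)\le n\beta(a)+O_\eta(1)$, Equation 4 gives the lower bound.

The upper bound needs two lemmas. The reduction to two-point laws in the first follows the method of Nishiyama and Sason (2020).

**Lemma 5 (Extremality of the Z-channel).** *Let $P_0,P_1$ be compactly supported laws on $\mathbb R$, with means $m_i$ and standard deviations $s_i$. If $\Delta=|m_1-m_0|>\eta(s_0+s_1)$, then $\max_i\mathrm{KL}(P_i\|Q)>\beta(a)$ for every law $Q$.*

*Proof.* Put $P_v=(1-v)P_0+vP_1$ and

$$\mathcal I(v)=(1-v)\,\mathrm{KL}(P_0\|P_v)+v\,\mathrm{KL}(P_1\|P_v).$$

Replacing $P_v$ by $Q$ increases this sum by $\mathrm{KL}(P_v\|Q)$, so $\mathcal I(v)\le\max_i\mathrm{KL}(P_i\|Q)$. The function $\mathcal I$ is continuous and vanishes at 0 and 1. Cauchy–Schwarz gives

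$$-\mathcal I''(v)=\int\frac{(dP_1-dP_0)^2}{dP_v}\ge\frac{\Delta^2}{(1-v)s_0^2+vs_1^2+v(1-v)\Delta^2},\tag{13}$$

with equality for Bernoulli laws.

Choose $\alpha_0,\alpha_1$ with $\alpha_1\pm\alpha_0\in(0,\pi)$ such that

$$\cot(\alpha_1-\alpha_0)=\frac{s_0+s_1}\Delta,\qquad\cot(\alpha_1+\alpha_0)=\frac{s_1-s_0}\Delta.$$

Since $|s_1-s_0|\le s_0+s_1$, we have $0\le\alpha_0<\alpha_1\le\pi/2$. Put $t_i=\sin^2\alpha_i$ and $s(t)=\sqrt{t(1-t)}$. The addition formulas give $s(t_i)/(t_1-t_0)=s_i/\Delta$. The pair $\mathrm{Ber}(t_0),\mathrm{Ber}(t_1)$ therefore has the same right side in Equation 13. So $\mathcal I$ minus its Bernoulli counterpart is concave and vanishes at both endpoints, which gives

$$\max_v\mathcal I(v)\ge\mathcal C:=\max_v\big[(1-v)F(t_0)+vF(t_1)-F((1-v)t_0+vt_1)\big].$$

We claim that, for fixed $\alpha_1-\alpha_0$, the value $\mathcal C$ is smallest at $\alpha_0=0$. By continuity and the symmetry $t\mapsto1-t$, it suffices to show that its derivative in $\alpha_0$ is nonnegative when $t_0>0$ and $t_0+t_1\le1$.

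At the maximizing $v$, the point $q=(1-v)t_0+vt_1$ has $L(q)$ equal to the average of $L$ over $[t_0,t_1]$. Set $h_i=|L(t_i)-L(q)|/2$, so that $|t_i-q|=2s(t_i)s(q)\sinh h_i$. By the envelope theorem, the derivative equals

$$4\big[v\,s(t_1)h_1-(1-v)s(t_0)h_0\big]=\frac{8s(t_0)s(t_1)s(q)}{t_1-t_0}\big(h_1\sinh h_0-h_0\sinh h_1\big).$$

Because $\sinh(h)/h$ is increasing, this is nonnegative when $h_0\ge h_1$. The error formula for the trapezoid rule gives

$$h_0-h_1=-\frac1{2(t_1-t_0)}\int_{t_0}^{t_1}(t-t_0)(t_1-t)L''(t)\,dt.$$

Here $L''(t)=(1-t)^{-2}-t^{-2}$ is increasing and odd about $1/2$, while the weight is symmetric about a point at most $1/2$. The integral is therefore nonpositive, which proves the claim.

At $\alpha_0=0$, direct substitution gives $\mathcal C=\beta(\sin^2(\alpha_1-\alpha_0))$. This exceeds $\beta(a)$ because $\cot(\alpha_1-\alpha_0)<1/\eta$. □

**Lemma 6 (A universal centering).** *Suppose $a_n=(na-2)/(n-1)>0$. Every compactly supported law $Q$ on $\mathbb R$ has a center $c(Q)$ such that the empirical mean $\bar Y$ and spread $s_Y$ of $n$ independent draws satisfy*

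$$\Pr\big(|\bar Y-c(Q)|>\eta s_Y\big)\le\epsilon_n:=2n^2e^{-(n-1)\beta(a_n)}.$$

*Proof.* Let $\eta_n^2=a_n/(1-a_n)$. Consider the intervals $[m_P-\eta_ns_P,\,m_P+\eta_ns_P]$ over all laws $P$ with $\mathrm{KL}(P\|Q)\le\beta(a_n)$. By Lemma 5 they intersect pairwise, so they have a common point $c(Q)$. Translate this point to zero. Then

$$m_P^2>a_n\,\mathbb E_PY^2\quad\Longrightarrow\quad\mathrm{KL}(P\|Q)>\beta(a_n).\tag{14}$$

Put $\psi(y)=2y-y^2\le1$. For fixed $\lambda$, let $E$ be the event $\sum_{j=1}^{n-1}\psi(\lambda Y_j)>(n-1)a_n$. If $\Pr(E)>0$, let $P$ be the law of $Y_1$ given $E$. Superadditivity of relative entropy gives $(n-1)\mathrm{KL}(P\|Q)\le-\log\Pr(E)$, as in Csiszár (1984). Also $m_P^2/\mathbb E_PY^2\ge\mathbb E_P\psi(\lambda Y)>a_n$. Equation 14 now yields

$$\Pr(E)\le e^{-(n-1)\beta(a_n)}.\tag{15}$$

The event in the lemma is $(\sum_jY_j)^2>na\sum_jY_j^2$. On this event, let $i$ maximize $|Y_i|$ and set $\lambda^*=\sum_jY_j/\sum_jY_j^2$. Then $|\lambda^*Y_i|\le\sqrt n$ and

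$$\sum_j\psi(\lambda Y_j)=\frac{(\sum_jY_j)^2}{\sum_jY_j^2}-(\lambda-\lambda^*)^2\sum_jY_j^2.$$

Some $\lambda=k/(\sqrt n\,|Y_i|)$, with $k$ an integer and $|k|\le n$, makes the subtracted term at most 1. For this choice, $\sum_{j\ne i}\psi(\lambda Y_j)>na-2=(n-1)a_n$, which also forces $k\ne0$. For each of the $2n^2$ pairs $(i,k)$, condition on $Y_i$ and apply Equation 15 to the other draws. A union bound finishes the proof. □

**Upper bound.** If $na\le2$, the bound follows from $p^\star\le1$ by enlarging $C_\eta$. Otherwise let $N=\lfloor\delta/(d\epsilon_n)\rfloor+1$. Store $X$ and $N-1$ independent datasets from $\nu^n$ in uniformly random order. Hiding a secret among decoys is a familiar device (Juels and Rivest, 2013).

Given a history $\varphi$, apply Lemma 6 to each coordinate of $\varphi(z)$, $z\sim\nu$, to obtain a vector $c$. Call a stored dataset *atypical* if its mean and spread satisfy $\|\mu_\varphi-c\|>\eta s_\varphi$. Output the mean of the first atypical dataset, or $c$ if there is none.

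An atypical dataset violates the scalar inequality in some coordinate, so each decoy is atypical with probability at most $d\epsilon_n$. With probability at least $1-\delta$, no decoy is atypical. In that case, an atypical $X$ receives its exact mean, and a typical $X$ receives the accurate answer $c$. This proves Equation 2 for every $X$.

Under the prior $\nu^n$, the stored datasets are almost surely disjoint, and the position of $X$ is uniform given the memory. The exposure is therefore $1/N\le d\epsilon_n/\delta$. Finally, $(n-1)\beta(a_n)\ge n\beta(a)-O_\eta(1)$. □

## D Proof of Theorem 3

**Unretained features.** Let $I=\{i:x_i\in\mathcal A(M)\}$ and $M^*=(M,I,X_I)$. Given $M$, the pair $(I,X_I)$ takes countably many values. Any atom of $x_i$ given $M^*$ is thus an atom given $M$, and so belongs to $\mathcal A(M)$. Consequently $x_i$ is nonatomic given $M^*$ whenever $i\notin I$.

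Let $X'$ be a conditionally independent copy of $X$ given $M^*$. Almost surely, each $x_i$ with $i\notin I$ differs from all the other $2n-1$ points. Draw the random phases of Appendix A independently. For a bounded function $\Psi$ of $n$ phases, let $\Psi_I$ be its average over the coordinates outside $I$. Lemma 3 and dominated convergence give, as $R\to\infty$,

$$\mathbb E\Big[\mathbb E[(\Psi-\Psi_I)(\Theta)\mid M^*,G]^2\Big]=\mathbb E\big[(\Psi-\Psi_I)(\Theta)\,(\Psi-\Psi_I)(\Theta')\big]\to0.\tag{16}$$

**Gaussian reweighting.** Fix $D,v,\tau>0$. Let $h$ be a continuous triangle wave that maps a uniform phase to a uniform point of $[-D,D]$. Put $y_i=h(\theta(x_i))$, with empirical mean $\bar y$ and spread $s_y$. By Weierstrass approximation and Lemma 2, some history $\varphi_G$ is within $\tau$ of $h(\theta(x))e_1$ on $B$.

Let $\widehat y$ be the first coordinate of $\widehat\mu(M,\varphi_G)$, clipped to $[-D,D]$. The accuracy assumption and Minkowski's inequality give

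$$\mathbb E[(\widehat y-\bar y)^2\mid X,G]\le\big(\eta s_y+(1+\eta)\tau\big)^2.$$

Let $f$ be the density of $(Z+Z_i)_{i\le n}$, where $Z\sim N(0,v)$ and the $Z_i\sim N(0,1)$ are independent. Under $f$, the mean of $s_y^2$ is $(n-1)/n$. Multiply the last inequality by the bounded weight $\Lambda=(2D)^nf(y)$. The phases become uniform as $R\to\infty$, so

$$\limsup_{R\to\infty}\mathbb E[\Lambda(\widehat y-\bar y)^2]\le\Big(\eta\sqrt{\tfrac{n-1}n}+(1+\eta)\tau\Big)^2.\tag{17}$$

**Reduction to sampling.** Expand the square on the left, and apply Equation 16 to $\Lambda$, $\Lambda\bar y$, and $\Lambda\bar y^2$. Since $\widehat y$ is bounded and determined by $(M^*,G)$,

$$\mathbb E[\Lambda(\widehat y-\bar y)^2]\ge\mathbb E\inf_{c\in\mathbb R}\big[c^2\Lambda_I-2c(\Lambda\bar y)_I+(\Lambda\bar y^2)_I\big]-o(1).$$

The infimum is a bounded function of the phases indexed by $I$. By Lemma 3, applied conditionally on $(X,M)$, the right side converges to

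$$\mathbb E_I\int_{[-D,D]^I}\ \inf_c\int_{[-D,D]^{I^c}}(c-\bar y)^2f(y)\,dy_{I^c}\,dy_I.$$

Let $\tau\to0$ and then $D\to\infty$. The inner infimum equals $m_2-m_1^2/m_0$, where $m_j$ is the inner integral of $\bar y^jf$, so it converges pointwise. By Fatou's lemma and Equation 17, $\eta^2(n-1)/n$ is at least the average Gaussian conditional variance of $\bar y$ given $y_I$:

$$\eta^2\,\frac{n-1}n\ge\mathbb E\left[\frac{(n-K)^2}{n^2(K+1/v)}+\frac{n-K}{n^2}\right].$$

As $v\to\infty$, the integrand increases to $1/K-1/n$. This proves the first inequality in Equation 7, and Jensen's inequality gives the second.

For independent nonatomic features, a buffer of $k$ exemplars has $K=k$ almost surely. Sampling without replacement gives mean-square error exactly $s_\varphi^2(n-k)/(k(n-1))$, so equality holds. □

## E Proof of Theorem 4

Assign independent uniform signs $y(z)$ to the finite set $Z$, and let $\bar y$ be their average over $X$. The function $\varepsilon\Delta\,y/2$ is $\varepsilon$-Lipschitz on $Z$. Extend it to $\mathbb R^d$ with the same constant by McShane's formula, and multiply by $e_1$ to obtain $u$.

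The class means under $\mathrm{id}+u$ and $\mathrm{id}-u$ differ by $\varepsilon\Delta\,\bar y\,e_1$. With probability at least $1-2\delta$, the difference of their estimates has error at most $t\varepsilon\Delta$. Let $S$ be the sign of its first coordinate, and put

$$H=\operatorname{sign}(\bar y)\,\mathbf 1[|\bar y|>t],\qquad b=\Pr(\bar y>t).$$

Then $\mathbb EH=0$, $\mathbb EH^2=2b$, and $\mathbb E[HS]\ge2b(1-4\delta)$.

Let $X'$ be a conditionally independent copy of $X$ given $M$, with corresponding statistic $H'$. The two datasets share signs exactly on $X\cap X'$. As in Equations 10 and 11,

$$4b^2(1-4\delta)^2\le\mathbb E[HH']\le2b\,\frac{\mathbb E|X\cap X'|}n\le2bp.$$

Dividing by $2b$ proves Equation 8. □
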